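\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\adj}{adj}

\title{Recursive Solution of Linear Systems:\\ A Proof from Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malaschonok's recursive method solves $n$ linear equations with an $n\times m$
extended matrix over a commutative ring, provided that the corner minors are not
zero divisors. It takes $O(mn^{1+\beta})$ ring operations and exact divisions if
matrices of order $h$ can be multiplied in $O(h^{2+\beta})$ operations, where
$\beta>0$. We give a short proof of this theorem. The two identities behind the
method turn out to be one, which follows by applying Cramer's rule for the first
$k$ equations to the solutions of the first $l\ge k$ equations.
\end{abstract}

\section{Introduction}

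Over a field, fast matrix multiplication speeds up the solution of linear systems
\cite{str}. Over an integral domain one also wants to stay inside the ring and to
keep the intermediate results small. The cubic methods of Dodgson \cite{dod} and
Bareiss \cite{bar} do so by storing minors of the input. Malaschonok \cite{mal97}
found a recursive method that stores minors and has the cost of matrix
multiplication. A recursive algorithm of the same kind that also handles input of
deficient rank is in \cite[Ch.~2]{sto}.

The difficulty is to show that the divisions are exact and produce the right
minors. In \cite{mal97} this rests on two identities. Each is proved entry by
entry: one expands a minor, builds an auxiliary matrix from the cofactors, takes
the determinant of a product, and expands again. The adjugate algorithm of
\cite{mal00} uses Sylvester's identity in addition. Another standard route is to
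pass to fractions, justify block elimination by Schur's determinant formula and
the quotient property of Schur complements \cite{ch}, and then clear denominators.
Coquand, M\"ortberg and Siles \cite{cms} avoid Sylvester's identity, but for a
determinant algorithm that eliminates one row at a time. Recently Villard
\cite{vil} computed the determinant and the adjugate at the cost of matrix
multiplication with no division at all, over any commutative ring. That stronger
result needs a much longer argument, based on block Krylov sequences and a homotopy.

Our proof follows the solutions of the equations instead of the eliminated rows.
This idea is old. It underlies Purcell's method \cite{pur} and the ABS methods
\cite{abs}, and kernel bases are multiplied recursively in \cite{zls}. What we add
is the observation that, when the solutions are normalized as in Cramer's rule, one
product formula for them contains both identities of \cite{mal97}. The proof uses
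only the basic properties of the adjugate and one expansion of a determinant along
a row. The algorithm and the theorem are Malaschonok's.

Let $R$ be a commutative ring with identity. Call $d\in R$ \emph{regular} if $dx=0$
implies $x=0$; in a domain this means $d\ne0$. We count additions, subtractions,
multiplications and exact divisions by regular elements.

Let $A\in R^{n\times m}$, $1\le n\le m$. Write the first $k$ rows of $A$ as
$(C_k,D_k)$ with $C_k$ square, and put
\[
\delta_k=\det C_k,\qquad G_k=\adj(C_k)\,D_k,\qquad \delta_0=1 .
\]
We number the columns of $G_k$ by $j=k+1,\dots,m$. By Cramer's rule, its entry
$\delta^k_{ij}$ is the determinant of $C_k$ with column $i$ replaced by the first
$k$ entries of column $j$ of $A$. If $m>n$ and $\delta_n$ is regular,
multiplication by $\adj(C_n)$ turns the system with extended matrix $A$ into the
equivalent system
\[
\delta_nx_i=\delta^n_{im}-\sum_{j=n+1}^{m-1}\delta^n_{ij}x_j,\qquad i=1,\dots,n .
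\]
The task is therefore to compute $\delta_n$ and $G_n$.

\begin{theorem}[Malaschonok \cite{mal97}]
Suppose that $\delta_1,\dots,\delta_{n-1}$ are regular.
\begin{enumerate}
\item[(a)] For every choice of splitting points, the algorithm of Section~2
computes $\delta_n$ and $G_n$. All its divisions are exact. The inputs and outputs
of all its calls consist of minors of $A$, up to sign.
\item[(b)] Suppose that matrices of order $h$ over $R$ can be multiplied in
$O(h^{2+\beta})$ operations, where $\beta>0$. If the rows are always split in half,
the algorithm takes $O(mn^{1+\beta})$ operations.
\end{enumerate}
\end{theorem}

For $m=n+1$ the bound is $O(n^{2+\beta})$. Taking $A=(C,I_n)$ gives
$\delta_n=\det C$ and $G_n=\adj C$ within the same bound, under the same
hypotheses. The condition $\beta>0$ is implicit in \cite{mal97} as well.

\section{The Algorithm}

Define the $m\times(m-k)$ matrices
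\[
N_k=\begin{pmatrix}-G_k\\ \delta_kI_{m-k}\end{pmatrix},\qquad N_0=I_m .
\]
For $0\le k<l\le n$, let $A_{k,l}$ and $G_{k,l}$ consist of rows $k+1,\dots,l$ of
$A$ and of $G_l$ respectively, and let
\[
H_{k,l}=A_{k,l}N_k .
\]
The call $(k,l)$ has to perform the reduction
\[
(\delta_k,\ H_{k,l})\ \longrightarrow\ (\delta_l,\ G_{k,l}).
\]
Since $H_{0,n}=A$ and $G_{0,n}=G_n$, the call $(0,n)$ solves the problem. The
identities (1)--(3) used below are proved in Section~3.

\subsection{A single row}
If $l=k+1$, the output is read off from the input, because
\begin{equation}
H_{k,k+1}=(\delta_{k+1},\ G_{k,k+1}).
\end{equation}

\subsection{Several rows}
Otherwise choose any $s$ with $k<s<l$ and proceed in four steps.

\medskip\noindent\textbf{Step 1.}
The first $s-k$ rows of $H_{k,l}$ form $H_{k,s}$. Obtain $\delta_s$ and $G_{k,s}$
from the call $(k,s)$.

\medskip\noindent\textbf{Step 2.}
Write the other rows of $H_{k,l}$ as $(U,V)$, where $U$ has $s-k$ columns. Find
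$H_{s,l}$ from
\begin{equation}
\delta_kH_{s,l}=\delta_sV-U\,G_{k,s}.
\end{equation}

\noindent\textbf{Step 3.}
Obtain $\delta_l$ and $G_{s,l}$ from the call $(s,l)$.

\medskip\noindent\textbf{Step 4.}
Write $G_{k,s}=(U',V')$, where $U'$ has $l-s$ columns. Find the matrix $G'$ formed
by rows $k+1,\dots,s$ of $G_l$ from
\begin{equation}
\delta_sG'=\delta_lV'-U'\,G_{s,l}.
\end{equation}
Return $\delta_l$ and $G_{k,l}=\begin{pmatrix}G'\\ G_{s,l}\end{pmatrix}$.

\section{Proof of the Identities}

The two lemmas of this section need no assumption on the minors.

\subsection{The identity for both updates}

\begin{lemma}
For $0\le k<l\le n$,
\[
\delta_kN_l=N_k\begin{pmatrix}-G_{k,l}\\ \delta_lI_{m-l}\end{pmatrix}.
\]
\end{lemma}

\begin{proof}
The columns of $N_l$ are annihilated by the first $l$ rows of $A$, since
\[
(C_l,D_l)N_l=-C_l\adj(C_l)D_l+\delta_lD_l=0 .
\]
Hence they are annihilated by the first $k$ rows. So if $X$ denotes the first $k$
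rows of $N_l$ and $Z$ the remaining ones, then $C_kX+D_kZ=0$. Multiplying by
$\adj(C_k)$ gives $\delta_kX=-G_kZ$, and thus $\delta_kN_l=N_kZ$. This is the claim.
(For $k=0$ the block $X$ is empty and the claim reads $N_l=N_l$.)
\end{proof}

Both updates are this formula multiplied by a matrix on the left.

For (2), take the lemma for the pair $k<s$ and multiply by $A_{s,l}$. By
definition, $A_{s,l}N_s=H_{s,l}$ and $A_{s,l}N_k=(U,V)$.

For (3), take the lemma for the pair $s<l$ and multiply by the matrix $E$ formed by
rows $k+1,\dots,s$ of $-I_m$. By definition, $EN_l=G'$ and $EN_s=G_{k,s}=(U',V')$.

\subsection{The identity for a single row}

The next lemma is the classical expansion of a bordered determinant. We number the
columns of $N_k$ like those of $G_k$.

\begin{lemma}
Let $y\in R^{1\times m}$ and $k<j\le m$. Entry $j$ of $yN_k$ is the determinant
formed by the first $k$ rows of $A$ and the row $y$, in columns $1,\dots,k,j$.
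\end{lemma}

\begin{proof}
Expand the determinant along $y$. The cofactor of $y_j$ is $\delta_k$. For $i\le k$
the cofactor of $y_i$ is $-\delta^k_{ij}$, as one sees by exchanging column $i$ with
the last column. These cofactors are the entries of column $j$ of $N_k$.
\end{proof}

Let $y$ be row $k+1$ of $A$. The determinant is then $\delta_{k+1}$ for $j=k+1$,
and $\delta^{k+1}_{k+1,j}$ for $j>k+1$. This is (1).

\subsection{Correctness of the algorithm}

We use induction on $l-k$. A call with one row is correct by (1). In a longer call,
the divisors $\delta_k$ and $\delta_s$ are regular, because $k<s<n$. So (2) and (3)
show that the divisions are exact and that their unique results are $H_{s,l}$ and
$G'$. In particular, Steps 1 and 3 receive the right inputs, and they return the
right outputs by induction. The entries of $G_{k,l}$ are minors up to sign by
Cramer's rule, and those of $H_{k,l}$ are minors by Lemma~2. This proves
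part~(a).\qed

\section{The Number of Operations}

\subsection{The order of growth}

A call with $r\ge2$ rows performs $O(mr)$ scalar operations and two matrix products.
After padding with zeros, each product is an $r\times r$ by $r\times m$ product, and
so reduces to $\lceil m/r\rceil\le2m/r$ products of order $r$. Apart from its
subcalls, the call therefore costs $O(mr^{1+\beta})$. A call with one row costs
nothing.

Take $s=k+\lceil r/2\rceil$. At depth $d$ there are at most $2^d$ calls, each with
$r\le\lceil n/2^d\rceil$ rows. If $r\ge2$, this implies $r\le2n/2^d$. The total cost is
\[
O\Bigl(\sum_{d\ge0}2^d\,m\,(2n/2^d)^{1+\beta}\Bigr)
=O\Bigl(mn^{1+\beta}\sum_{d\ge0}2^{-d\beta}\Bigr)=O(mn^{1+\beta}).
\]
This proves part (b) and completes the proof of the theorem.\qed

\medskip
In the other direction, the outermost call contains a product of size
$\lfloor n/2\rfloor\times\lceil n/2\rceil$ by
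$\lceil n/2\rceil\times(m-\lceil n/2\rceil)$, so the algorithm costs at least as much
as that product.

\subsection{Exact counts}

For completeness we also recover the explicit counts of \cite{mal97}. Let $n=2^p$,
and let $h=2^i$ with $0\le i<p$. The calls with $2h$ rows have $k=0,2h,\dots,n-2h$.
Their Steps 2 and 4 produce
\[
e_h=\sum_k h\bigl((m-k-h)+(m-k-2h)\bigr)=\frac{n(2m-n-h)}2
\]
entries. With classical multiplication, an entry takes $h$ additions or
subtractions, $h+1$ multiplications and one division. Of these divisions, $h(m-h)$
are by $\delta_0=1$ and can be omitted. Using $\sum h=n-1$ and
$\sum h^2=(n^2-1)/3$, we obtain
\begin{align*}
\text{additions:}&\quad(6n^2m-4n^3-6nm+3n^2+n)/6,\\
\text{multiplications:}&\quad(6n^2m-4n^3+(6nm-3n^2)p-6nm+4n)/6,\\
\text{divisions:}&\quad((6nm-3n^2)p-6nm-n^2+6m+3n-2)/6.
\end{align*}
For $m=n+1$ there are $n^3/3+O(n^2\log n)$ multiplications and divisions.

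Now use Strassen's method, which multiplies blocks of order $2^i$ with $7^i$
multiplications, and put $t=m-n$. For a given $h$, the columns numbered up to $n$
require $n(n-h)/(2h^2)$ block products. The last $t$ columns require $n/h$ products
of size $h\times h$ by $h\times t$. Each of these takes
$h^2t-(8^i-7^i)\lfloor t/h\rfloor$ multiplications, if the leftover columns are
treated classically. Add $2e_h$ for the scalar multiplications and the divisions,
this time including those by $\delta_0$. Summing over $h$ gives
\[
\tfrac7{15}n^{\log_27}+n^2\bigl(p-\tfrac53\bigr)+\tfrac65n+t(n^2+2np-n)
-\sum_{i=1}^{p-1}\frac n{2^i}(8^i-7^i)\Bigl\lfloor\frac t{2^i}\Bigr\rfloor
\]
multiplications and divisions. The formula in \cite{mal97} is this expression plus a
nonnegative term, which vanishes for $m=n+1$.

\section{Example}

Take $R=\mathbb Z$ and
\[
A=\begin{pmatrix}2&1&0&1&1\\1&2&1&0&2\\1&0&2&1&3\\0&1&1&2&1\end{pmatrix},
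\]
and split the rows at $s=2$.

\medskip\noindent\textbf{Step 1.}
The first row gives $\delta_1=2$ and $G_{0,1}=(1,0,1,1)$. By (2),
\[
H_{1,2}=2\,(2,1,0,2)-1\cdot(1,0,1,1)=(3,2,-1,3),
\]
so $\delta_2=3$ and $G_{1,2}=(2,-1,3)$. By (3), the first row of $G_2$ is
\[
\bigl(3\,(0,1,1)-1\cdot(2,-1,3)\bigr)/2=(-1,2,0).
\]

\noindent\textbf{Step 2.}
\[
H_{2,4}=3\begin{pmatrix}2&1&3\\1&2&1\end{pmatrix}
-\begin{pmatrix}1&0\\0&1\end{pmatrix}\begin{pmatrix}-1&2&0\\2&-1&3\end{pmatrix}
=\begin{pmatrix}7&1&9\\1&7&0\end{pmatrix}.
\]

\noindent\textbf{Step 3.}
Here $\delta_3=7$ and $G_{2,3}=(1,9)$. By (2),
$H_{3,4}=\bigl(7\,(7,0)-(1,9)\bigr)/3=(16,-3)$, so $\delta_4=16$. By (3), the third
entry of $G_4$ is $(16\cdot9+3)/7=21$. Thus $G_{2,4}=(21,-3)^T$.

\medskip\noindent\textbf{Step 4.}
\[
G'=\frac13\left(16\begin{pmatrix}0\\3\end{pmatrix}
-\begin{pmatrix}-1&2\\2&-1\end{pmatrix}\begin{pmatrix}21\\-3\end{pmatrix}\right)
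=\begin{pmatrix}9\\1\end{pmatrix}.
\]
The solution is $x=(9,1,21,-3)^T/16$. Lemma~1 for the pair $2<4$ reads
\[
3\begin{pmatrix}-9\\-1\\-21\\3\\16\end{pmatrix}
=\begin{pmatrix}1&-2&0\\-2&1&-3\\3&0&0\\0&3&0\\0&0&3\end{pmatrix}
\begin{pmatrix}-21\\3\\16\end{pmatrix},
\]
and its first two rows are Step 4.

\section{Conclusion}

The forward update (2) and the backward update (3) express the same fact: a solution
of the first $l$ equations is a solution of the first $k$. Determinants have to be
examined only for a single row, where one expansion identifies the next corner minor.
No fractions, determinants of products or Sylvester identities are needed, and
regularity of the corner minors is used only to make the quotients unique.

The splitting point plays no role in the proof of correctness. The same proof
therefore covers the choices $s=k+1$ and $s=l-1$, which are identified in
\cite{mal97} with the earlier forward and back-up method and the one-pass method.

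\end{document}
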